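\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\sg}{\sum\nolimits^{\mathrm{green}}}
\newcommand{\sd}{\sum\nolimits^{\mathrm{dark}}}

\title{A Trace Identity for $(4,3,3)$ Colorings:\\
$R(4,3,3)\leq 31$ by Hand and Partial Regularity on 30 Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Codish, Frank, Itzhakov and Miller showed with a SAT solver that every
$(4,3,3;30)$ Ramsey coloring is $(13,8,8)$ regular. This paper looks for a
proof by counting, and succeeds only in part. From one identity, and with no
computer, we prove that:
(1) a $(4,3,3;31)$ coloring would be $(14,8,8)$ regular and cannot exist, so
$R(4,3,3)\leq 31$; and
(2) a $(4,3,3;30)$ coloring has at least two vertices with degrees $(13,8,8)$.
The second result gives the regularity theorem under the extra assumption that
all vertices have the same degree in the first color. We do not prove that
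theorem at full strength. Both statements were previously known by
computation, and our contribution is their proofs.
\end{abstract}

\section{Introduction}

This paper presents a counting identity for three-colorings of complete graphs
and applies it to the degrees in large $(4,3,3)$ colorings. These are edge
colorings with no $K_4$ in the first color and no triangle in the second or
the third. The Ramsey number $R(4,3,3)$ is the least $n$ for which $K_n$ has
no such coloring. The recursion of Greenwood and Gleason~\cite{GG} bounds it
by 34, and a construction of Kalbfleisch~\cite{Kalb} shows that it is at least
30. Computer searches lowered the upper bound to 32 (Piwakowski~\cite{P97})
and then to 31 (Piwakowski and Radziszowski~\cite{PR98}).

Codish, Frank, Itzhakov and Miller~\cite[Theorem~2]{CFIM14} proved that in a
$(4,3,3)$ coloring of $K_{30}$ all vertices have degrees $(13,8,8)$. We call
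this the \emph{regularity theorem}. Their proof takes complete lists of the
possible neighborhoods of a vertex and refutes the resulting 3{,}681 SAT
instances in about 358 hours. They later excluded the regular case as well,
and so obtained $R(4,3,3)=30$~\cite{CFIM16}. We know of no simpler proof of
either result.

Our aim was to prove the regularity theorem by hand, and \emph{we fall short
of it}. The method is to encode the first color by its adjacency matrix $G$,
to encode the other two by one signed matrix $D$, and to evaluate
$\mathrm{tr}(D^2G^2)$ in two ways. This equates a sum over edges with a sum
that depends only on the degrees (Section~\ref{sec:id}).

On 31 vertices the edge terms are nonnegative and the degree terms are
nonpositive. This forces regularity, and then a contradiction
(Section~\ref{sec:31}). The result is a complete proof of $R(4,3,3)\leq31$
whose only inputs are the values of $R(3,3)$, $R(4,3)$ and $R(3,3,3)$. To our
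knowledge, this bound had not been proved without a computer.

On 30 vertices the identity gives a linear inequality on the numbers of
vertices of each degree (Section~\ref{sec:30}). It follows that at least two
vertices have degrees $(13,8,8)$, which settles the regularity theorem only
for colorings that are regular in the first color. This is much less than is
known by computation. Already before~\cite{CFIM14}, Piwakowski and
Radziszowski had obtained 25 such vertices
(\cite{PR01}; see \cite[Theorem~1]{CFIM14}).

Counting small subgraphs in two ways is an old tool in this subject. It goes
back to Goodman~\cite{Goodman}, and the work closest in method to ours is that
of McKay and Radziszowski~\cite{MR}, who combine subgraph counting identities
with computation to bound $R(5,5)$ and $R(4,6)$. Lidick\'y and
Pfender~\cite{LP} find related inequalities by semidefinite programming. Our
last step on 31 vertices is a count of triangles modulo 3, a device that
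Boza~\cite{Boza} uses for other multicolor Ramsey numbers. We have not seen
the identity of Section~\ref{sec:id} elsewhere.

\section{Preliminaries}

We call the first, second and third colors \emph{green}, \emph{red} and
\emph{blue}, and we call an edge \emph{dark} if it is red or blue. A
$(4,3,3;n)$ coloring is a coloring of the edges of $K_n$ with no green $K_4$,
no red triangle and no blue triangle. The degrees of a vertex $u$ in the three
colors are $(g_u,r_u,b_u)$, and we put
\[
h_u=r_u+b_u,\qquad d_u=r_u-b_u .
\]
A coloring is $(g,r,b)$ \emph{regular} if every vertex has degrees $(g,r,b)$.

We use the classical values $R(3,3)=6$, $R(4,3)=9$ and $R(3,3,3)=17$~\cite{GG},
through the following standard consequences.

\begin{lemma}\label{lem:basic}
In a $(4,3,3;n)$ coloring:
\begin{enumerate}
\item[(a)] $g_u\leq16$, $r_u\leq 8$ and $b_u\leq 8$ for every vertex $u$;
\item[(b)] the ends of a green edge have at most 5 common green neighbors;
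\item[(c)] if $uv$ is green and $r_u=8$, then $u$ and $v$ have a common red
neighbor, and likewise for blue.
\end{enumerate}
\end{lemma}

\begin{proof}
The green neighbors of $u$ span no monochromatic triangle, so $g_u\leq16$. A
set that spans no red edge has at most 8 vertices, because $R(4,3)=9$. The red
neighbors of $u$ form such a set, so $r_u\leq8$. If (c) failed, then adding
$v$ to this set would give such a set of 9 vertices. The same arguments apply
to blue. Finally, the common green neighbors of the ends of a green edge span
no green edge, so (b) follows from $R(3,3)=6$.
\qed
\end{proof}

Let $G$ be the adjacency matrix of the green graph. Let $D$ be the symmetric
matrix with $D_{uv}=1$ if $uv$ is red, $D_{uv}=-1$ if $uv$ is blue, and all
other entries 0. The symbols $\sg$ and $\sd$ denote sums over the
\emph{ordered} pairs $(u,v)$ for which $uv$ is green or dark, respectively.

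For an ordered pair $(u,v)$ with $uv$ red, define
\begin{align*}
\rho_{uv}&=r_u,\\
t_{uv}&=\#\{w : uw \text{ is red and } vw \text{ is blue}\},\\
m_{uv}&=\#\{w : uw \text{ and } vw \text{ are blue}\}.
\end{align*}
When $uv$ is blue, exchange red and blue in these definitions. In both cases
$m_{uv}=m_{vu}$ and $2\rho_{uv}=h_u+D_{uv}d_u$. When the pair is clear we
write $\rho,t,t',m$ for $\rho_{uv},t_{uv},t_{vu},m_{uv}$.

\begin{lemma}\label{lem:local}
For every vertex $u$, with $v$ ranging over the dark neighbors of $u$,
\[
\sum_v (m-t')=0\qquad\text{and}\qquad \sum_v D_{uv}(m+t')=0 .
\]
In particular $\sd m=\sd t'=\sd t$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the sets of red and of blue neighbors of $u$. Both
$\sum_{v\in A}m$ and $\sum_{v\in B}t'$ count the blue edges between $A$ and
$B$. Both $\sum_{v\in B}m$ and $\sum_{v\in A}t'$ count the red edges between
$A$ and $B$. Adding and subtracting these two equalities gives the displayed
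formulas. For the last claim, sum the first formula over $u$, and note that
reversing the pairs exchanges $t$ and $t'$.
\qed
\end{proof}

\section{Counting with a Trace Identity}\label{sec:id}

In this section we attach a weight to each vertex and to each ordered pair,
and show that the two kinds of weight have the same total. Nothing is assumed
here about the green graph.

\begin{definition}[\textbf{weights}]
For a vertex $u$ put
\[
F_u=4g_u(6-g_u)+3g_uh_u+2h_u(9-h_u)-(h_u-11)d_u^2 .
\]
For an ordered pair $(u,v)$ put
\begin{align*}
P_{uv}&=\bigl(5-(G^2)_{uv}\bigr)\bigl(4+(D^2)_{uv}\bigr)
        +\bigl((DG)_{uv}\bigr)^2 &&\text{if $uv$ is green},\\
Q_{uv}&=(t_{uv}-2)(4t_{uv}+n-11-4\rho_{uv}) &&\text{if $uv$ is dark}.
\end{align*}
\end{definition}

None of these weights changes when red and blue are exchanged.

\begin{theorem}[\textbf{the identity}]\label{thm:id}
Every green, red and blue coloring of $K_n$ with no red triangle and no blue
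triangle satisfies
\[
\sg P_{uv}+\sd Q_{uv}=\sum_u F_u .
\]
\end{theorem}

\begin{proof}
On the diagonal we have $(D^2)_{uu}=h_u$, $(G^2)_{uu}=g_u$ and $(DG)_{uu}=0$.
Now let $uv$ be dark. No vertex is joined to both $u$ and $v$ in the color of
$uv$, so $u$ and $v$ have exactly $m+t+t'$ common dark neighbors. Hence
\[
(D^2)_{uv}=m-t-t',\qquad (G^2)_{uv}=n-h_u-h_v+m+t+t' .
\]
Among the green neighbors of $v$, exactly $\rho-1-t$ are joined to $u$ in the
color of $uv$, and exactly $h_u-\rho-m-t'$ are joined to $u$ in the other dark
color. Taking the difference gives
\[
D_{uv}\,(DG)_{uv}=q+k,\qquad\text{where } q=m+t'-t,\quad k=D_{uv}d_u-1 .
\]

We compute three sums over the green pairs, each by removing the diagonal and
the dark pairs from a sum over all pairs. In sums over vertices we omit the
subscript $u$. The entries of $D^2$ add up to $\sum_u d^2$, and those of $G^2$
add up to $\sum_u g^2$. So Lemma~\ref{lem:local} gives
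\begin{align}
\sg (D^2)_{uv}&=\sum_u (d^2-h)+\sd t,\label{eq:D}\\
\sg (G^2)_{uv}&=\sum_u \bigl(g^2-g-h(n-2h)\bigr)-3\sd t.\label{eq:G}
\end{align}

For the third sum, put $W_{uv}=(D^2)_{uv}(G^2)_{uv}-((DG)_{uv})^2$. The
entries of $W$ add up to $\mathrm{tr}(D^2G^2)-\mathrm{tr}(DGGD)=0$, and
$W_{uu}=h_ug_u$. On a dark pair,
\[
W_{uv}=\bigl[m^2-(t+t')^2-q^2\bigr]+(m-t-t')(n-h_u-h_v)-2qk-k^2 .
\]
We add up these four terms separately over the ordered dark pairs.
\begin{enumerate}
\item The first term equals $-2t^2-2t'^2-2m(t'-t)$. Reversing a pair changes
the sign of $m(t'-t)$, so the total is $-4\sd t^2$.
\item Reversing a pair does not change $m-t-t'$. So the second term has total
$\sd(m-t-t')(n-2h_u)$, which is $-\sd(n-2h_u)t$ by Lemma~\ref{lem:local}.
\item By Lemma~\ref{lem:local}, $\sd q=\sd t$ and
$\sd D_{uv}d_uq=-\sd D_{uv}d_ut$. So the third term has total
$\sd(2D_{uv}d_u+2)t$.
\item For fixed $u$, the sum of $k^2$ over the dark neighbors $v$ is
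$h_ud_u^2-2d_u^2+h_u$.
\end{enumerate}
Since $2h_u+2D_{uv}d_u=4\rho$, we obtain
\begin{equation}\label{eq:W}
-\sg W_{uv}=\sum_u\bigl(hg-h-(h-2)d^2\bigr)+\sd\bigl((4\rho+2-n)t-4t^2\bigr).
\end{equation}

Now $P_{uv}=20+5(D^2)_{uv}-4(G^2)_{uv}-W_{uv}$, so
Equations~(\ref{eq:D})--(\ref{eq:W}) give
\begin{align*}
\sg P_{uv}={}&\sum_u\bigl(24g-4g^2+gh+4nh-8h^2-6h+(7-h)d^2\bigr)\\
&+\sd\bigl((4\rho+19-n)t-4t^2\bigr).
\end{align*}
Also $Q_{uv}=4t^2-(4\rho+19-n)t+8\rho+22-2n$. For fixed $u$ the sum of $8\rho$
is $8(r_u^2+b_u^2)=4h_u^2+4d_u^2$. Thus
\[
\sd Q_{uv}=\sum_u\bigl(4h^2+4d^2+22h-2nh\bigr)
-\sd\bigl((4\rho+19-n)t-4t^2\bigr).
\]
When we add the last two displays, the terms in $t$ cancel. What remains for
the vertex $u$ is $24g-4g^2+gh+2nh-4h^2+16h-(h-11)d^2$, and this equals $F_u$
because $n=g+h+1$.
\qed
\end{proof}

\begin{example}
As a check, take the circulant coloring of $K_{29}$ usually quoted for
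Kalbfleisch's bound, with red distances $1,4,10,12$ and blue distances
$2,5,6,14$. It is $(12,8,8)$ regular, so $F_u=64$. The green distances
$3,7,8,9,11,13$ give $P=8,8,10,10,4,4$, and each occurs twice at $u$. Twelve
dark neighbors of $u$ have $t=3$ and $Q=-2$, and the other four have $t=2$ and
$Q=0$. Indeed $88-24=64$.
\end{example}

The identity is useful because the green weights are nonnegative in large
Ramsey colorings.

\begin{lemma}\label{lem:P}
Let $uv$ be a green edge of a $(4,3,3;n)$ coloring with $n\geq30$. Then
$P_{uv}\geq((DG)_{uv})^2\geq0$. If $n\geq31$ and $P_{uv}=0$, then $uv$ lies in
exactly 5 green triangles.
\end{lemma}

\begin{proof}
Let $c=(G^2)_{uv}$ be the number of green triangles on $uv$. By
Lemma~\ref{lem:basic}(b) we have $c\leq5$. So both claims follow if we show
that $c\leq4$ implies $4+(D^2)_{uv}\geq n-30$.

Let $\alpha$, $\beta$ and $\mu$ be the numbers of common red, common blue and
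common dark neighbors of $u$ and $v$. Then $(D^2)_{uv}=2(\alpha+\beta)-\mu$.
Exactly $n-2-c$ vertices are dark neighbors of at least one of $u$ and $v$, so
$\mu=h_u+h_v-(n-2-c)$. For $c\leq4$ this gives
\[
4+(D^2)_{uv}\geq(n-30)+(2\alpha+14-r_u-r_v)+(2\beta+14-b_u-b_v).
\]
The second bracket is clearly nonnegative if $r_u,r_v\leq7$. Otherwise
Lemma~\ref{lem:basic} gives $\alpha\geq1$ and $r_u+r_v\leq16$, so it is again
nonnegative. The third bracket is treated in the same way.
\qed
\end{proof}

\section{Excluding $(4,3,3;31)$ Colorings}\label{sec:31}

On 31 vertices one side of the identity is at least zero and the other is at
most zero. This gives the bound of Piwakowski and Radziszowski~\cite{PR98}.

\begin{theorem}\label{thm:31}
There is no $(4,3,3;31)$ coloring. That is, $R(4,3,3)\leq31$.
\end{theorem}

\begin{proof}
Suppose that there is one. By Lemma~\ref{lem:basic}(a), every vertex has
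$g_u\in\{14,15,16\}$ and $r_u,b_u\in\{6,7,8\}$. For a dark pair,
\[
Q_{uv}=4(t-2)\bigl(t-(\rho-5)\bigr),\qquad \rho-5\in\{1,2,3\}.
\]
A product of two integers that differ by at most one is nonnegative, so
$Q_{uv}\geq0$. For a green pair, $P_{uv}\geq0$ by Lemma~\ref{lem:P}. On the
other side of the identity,
\[
F_u=\begin{cases}
0 & \text{if } g_u=14,\\
-49 & \text{if } g_u=15,\\
-108-3d_u^2 & \text{if } g_u=16.
\end{cases}
\]
So Theorem~\ref{thm:id} forces every weight to be zero.

Since every $F_u$ is zero, the coloring is $(14,8,8)$ regular and has
$31\cdot7=217$ green edges. Since every $P_{uv}$ is zero, Lemma~\ref{lem:P}
puts each of these edges in exactly 5 green triangles. The number of green
triangles is then $217\cdot5/3$, which is not an integer.
\qed
\end{proof}

\section{Bounding the Degrees in $(4,3,3;30)$ Colorings}\label{sec:30}

We now fix a $(4,3,3;30)$ coloring and let $N_i$ be the number of its vertices
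of green degree $i$. By Lemma~\ref{lem:basic}(a), the degrees of each vertex
form one of the six triples in Table~\ref{tab:30}, up to exchanging red and
blue. The regularity theorem says that $N_{13}=30$. We prove the following
weaker statement.

\begin{theorem}\label{thm:30}
In any $(4,3,3;30)$ coloring,
\[
17N_{13}\geq N_{14}+9N_{15}+22N_{16}.
\]
In particular, at least two vertices have degrees $(13,8,8)$.
\end{theorem}

\begin{table}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
degrees of $u$ & $(13,8,8)$ & $(14,8,7)$ & $(15,7,7)$ & $(15,8,6)$
 & $(16,7,6)$ & $(16,8,5)$\\ \hline
$F_u$ & $36$ & $-2$ & $-50$ & $-62$ & $-122$ & $-138$\\ \hline
upper bound on $E_u$ & $52$ & see (\ref{eq:14}) & $-50$ & $-54$ & $-122$
 & $-115$\\ \hline
\end{tabular}
\medskip
\caption{Vertex weights on 30 vertices.}\label{tab:30}
\end{table}

\begin{proof}
Put $E_u=F_u-\sum_vP_{uv}-\sum_wQ_{uw}$, where $v$ ranges over the green
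neighbors of $u$ and $w$ over its dark neighbors. Theorem~\ref{thm:id} says
that $\sum_uE_u=0$.

Here $Q_{uw}=(t-2)(4t+19-4\rho)$. As $t$ is an integer, this is at least $-1$
for $\rho=8$, at least $0$ for $\rho\in\{6,7\}$, and at least $-3$ for
$\rho=5$. Together with $P_{uv}\geq0$, this gives the five numerical bounds in
the last row of Table~\ref{tab:30}.

It remains to bound $E_u$ when $g_u=14$. By symmetry we may take $r_u=8$ and
$b_u=7$. Let $X$, $A$ and $B$ be the sets of green, red and blue neighbors of
$u$. Since $z^2\geq z$ for every integer $z$, Lemma~\ref{lem:P} gives
$\sum_{v\in X}P_{uv}\geq\sum_{v\in X}(DG)_{uv}$. The latter sum is the number
of green edges between $A$ and $X$ minus the number between $B$ and $X$.

A vertex $w\in A$ has $7-t_{uw}$ green neighbors in $A$, and a vertex $w\in B$
has $6-t_{uw}$ green neighbors in $B$. The green edges between $A$ and $B$
cancel in the difference, so
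\begin{align*}
\sum_{v\in X}P_{uv}
&\geq\sum_{w\in A}(g_w-7+t_{uw})-\sum_{w\in B}(g_w-6+t_{uw})\\
&\geq 2+\sum_{w\in A}(t_{uw}-2)-\sum_{w\in B}(t_{uw}-2)
      -\sum_{w\in A\cup B}|g_w-14| ,
\end{align*}
where the constant is $8\cdot9-7\cdot10=2$. Writing $t=t_{uw}$, we have
\begin{align*}
Q_{uw}+(t-2)&=(t-2)(4t-12)\geq0 &&\text{for } w\in A,\\
Q_{uw}-(t-2)&=(t-2)(4t-10)\geq0 &&\text{for } w\in B.
\end{align*}
As $F_u=-2$, it follows that
\begin{equation}\label{eq:14}
E_u\leq-4+\sum_{w\in A\cup B}|g_w-14| .
\end{equation}

A vertex $w$ appears in (\ref{eq:14}) for at most $h_w=29-g_w$ choices of $u$.
So the sums on the right of (\ref{eq:14}) total at most
$16N_{13}+14N_{15}+26N_{16}$. Adding the bounds for all vertices gives
\[
0=\sum_uE_u\leq68N_{13}-4N_{14}-36N_{15}-89N_{16},
\]
which implies the stated inequality. In particular $17N_{13}\geq30-N_{13}$, so
$N_{13}\geq2$.
\qed
\end{proof}

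\begin{corollary}
If all vertices of a $(4,3,3;30)$ coloring have the same degree in the first
color, then the coloring is $(13,8,8)$ regular.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:30} the common degree is 13. Then $r_u+b_u=16$ for every
$u$, and Lemma~\ref{lem:basic}(a) gives $r_u=b_u=8$.
\qed
\end{proof}

\paragraph{\bf What is missing for the full theorem?}
On 31 vertices no weight $F_u$ is positive, so a single vertex with the wrong
degrees gives a contradiction. On 30 vertices each $(13,8,8)$ vertex has
weight 36, and these weights can offset the negative weights of the other
vertices. For this reason our argument does not exclude any one of the other
five triples in Table~\ref{tab:30}. The only proof we know that excludes them
is the computation in~\cite{CFIM14}.

\section{Conclusion}

One identity, obtained from $\mathrm{tr}(D^2G^2)$, replaces the computer
searches behind $R(4,3,3)\leq31$ and needs no catalog of smaller colorings. On
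30 vertices it yields at least two vertices with degrees $(13,8,8)$, and hence
the regularity theorem for colorings that are regular in the first color. We
have not found a proof by hand without that assumption.

\end{document}
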